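# A SHORT PROOF OF THE ITERATION BOUND FOR A SELF-REGULAR FULL NT-STEP INFEASIBLE INTERIOR-POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Kheirfam's iteration bound for a full NT-step infeasible interior-point algorithm for semidefinite optimization. The algorithm and its parameters are unchanged. As usual, we assume an optimal pair with zero duality gap and $X^*+S^*\preceq\xi I$, where $\xi I$ is the starting matrix. Let $M$ be the largest of the initial gap and residual norms, and let $0<\epsilon\le M$. We show that a main iteration never needs more than one centering step, and that an $\epsilon$-optimal solution is found within $32n\log(M/\epsilon)+3$ steps. We also obtain the original bound $80n\log(M/\epsilon)$ whenever that number is at least 2; an example shows that this proviso is necessary.

2020 *Mathematics subject classification*: primary 90C51; secondary 90C22.

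*Keywords and phrases*: semidefinite optimization, infeasible interior-point method, full Nesterov–Todd step, iteration bound.

## 1. Introduction

In semidefinite optimization (SDO) one minimizes a linear function of a positive semidefinite $n\times n$ matrix subject to linear equations. The scaling of Nesterov and Todd (NT) [7] carries many primal-dual methods for linear optimization (LO) over to this setting. Infeasible interior-point methods (IIPMs) need no feasible starting point, and polynomial bounds for them in SDO go back to Zhang [15] and Potra and Sheng [10], among others. Roos [11] designed an IIPM for LO that takes only full steps, and Mansouri and Roos [5] extended it to SDO. Liu and Chen [4] derived the feasibility step for LO from one of the self-regular functions of Peng et al. [8]. Kheirfam [2] did the same for SDO and gave the bound $80n\log(M/\epsilon)$ [2, Theorem 4.7], where $M$ is the largest of the initial gap and residual norms.

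The analysis of full-step IIPMs has since been sharpened by Wang et al. [13] and simplified by Kheirfam [3]. Roos [12] removed the centering steps for LO, and Pirhaji et al. [9] gave a method without centering steps for SDO. To our knowledge, these papers do not treat the algorithm of [2].

We prove the theorem of [2] for the original algorithm and parameters, under the usual assumption (2.1) of a suitably bounded optimal pair with zero duality gap. The bound must allow at least two steps, since otherwise it can fail (Remark 4.4). The proof also lowers the leading constant from 80 to 32.

The simplification comes from writing the scaled iterates after any step as $W+Q$ and $W-Q$, where $W$ is an explicit function of the current scaled iterate $V$. Both are positive definite if $\|Q\|<\lambda_{\min}(W)$, and the symmetric part of their product is $W^2-Q^2$. If proximity is measured by $\|V^2-I\|$, only $\|Q\|$ remains to be estimated, and orthogonality does this. One lemma then serves for both feasibility and centering steps. We need no determinant continuation argument, no estimate for the inverse of a nonsymmetric matrix, no convexity lemma, and no explicit solution of the Newton system. Nor do we use the existence of the central path or an imported quadratic convergence theorem.

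The individual devices are known. Sums and differences of scaled directions are common in LO; see Darvay [1]. The Frobenius neighborhood and the passage to the symmetric part appear in Monteiro [6]. Shifting infeasible directions to make them orthogonal is standard [14, Chapter 6], and has recently been used for complementarity problems in [16]. The trace estimate in Lemma 3.2 is a version of those in [5, 10, 15]. Our contribution is their combination into a short proof, with the improved count that results. No result from these references is assumed.

## 2. Preliminaries

Let $\mathbf S^n$ be the space of real symmetric $n\times n$ matrices, with $Y\bullet Z=\mathbf{Tr}(YZ)$. We write $\|\cdot\|$ for the Frobenius norm of a matrix and the Euclidean norm of a vector. Given $b\in\mathbf R^m$, $C\in\mathbf S^n$ and linearly independent $A_1,\dots,A_m\in\mathbf S^n$, the primal and dual problems are

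$$\min\{C\bullet X: A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\tag{P}$$

$$\max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$

Throughout, $(X^*,y^*,S^*)$ is an optimal solution of (P) and (D), and $\xi>0$ is a number, such that

$$X^*\bullet S^*=0,\qquad X^*+S^*\preceq\xi I.\tag{2.1}$$

This is the setting of [2, Section 2]. The second condition is written $\|X^*+S^*\|_\infty\le\xi$ in [2, Theorem 4.7]. The first is part of the meaning of an optimal solution in [5], and enters [2] through its Lemma 4.5.

The *gap* of a triple $(X,y,S)$ is $X\bullet S$, and its *residuals* are

$$r_b=(b_i-A_i\bullet X)_{i=1}^m,\qquad R_c=C-\sum_{i=1}^m y_iA_i-S.$$

A triple with $X,S\succ0$ is *$\epsilon$-optimal* if $\max\{X\bullet S,\|r_b\|,\|R_c\|\}<\epsilon$. Let $r_b^0,R_c^0$ be the residuals of the starting point $(\xi I,0,\xi I)$, and put

$$M=\max\{n\xi^2,\|r_b^0\|,\|R_c^0\|\}.$$

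If $\epsilon>M$, the starting point is already $\epsilon$-optimal.

For $0<\nu\le1$, call a triple *$\nu$-feasible* if $X,S\succ0$, $r_b=\nu r_b^0$ and $R_c=\nu R_c^0$. For such a triple we always put $\mu=\nu\xi^2$. The NT scaling is given by

$$D=\big(X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}\big)^{1/2},\qquad V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu}.$$

Thus $V\succ0$, the matrix $V^2$ is similar to $XS/\mu$, and $X\bullet S=\mu\|V\|^2$. Define

$$\sigma(V)=\|V^{-3}-V\|,\qquad \eta(V)=\|V^2-I\|.$$

The algorithm tests $\sigma(V)$, which is the norm of the gradient of the self-regular proximity $\Phi(V)=\frac12\|V-V^{-1}\|^2$. The quantity $\eta(V)$ occurs only in the analysis.

Given $0\le t<1$ and $H\in\mathbf S^n$, a *step* from a $\nu$-feasible triple solves

$$A_i\bullet\Delta X=t\nu(r_b^0)_i\ \ (1\le i\le m),\qquad \sum_{i=1}^m\Delta y_iA_i+\Delta S=t\nu R_c^0,\qquad D_X+D_S=2H,\tag{2.2}$$

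where $\Delta X,\Delta S\in\mathbf S^n$ and

$$D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\Delta SD}{\sqrt\mu}.$$

This square linear system has a unique solution. Indeed, a solution of the homogeneous system has $D_X\bullet D_S=0$ and $D_S=-D_X$, so $D_X=D_S=0$ and then $\Delta y=0$. The step produces

$$(X^+,y^+,S^+)=(X+\Delta X,\ y+\Delta y,\ S+\Delta S),\qquad \nu^+=(1-t)\nu,\qquad\mu^+=(1-t)\mu.$$

If $X^+,S^+\succ0$, the new triple is $\nu^+$-feasible, and $V^+$ denotes its scaled matrix, formed with $\mu^+$.

The algorithm uses the values $\theta=1/(16n)$ and $\tau=1/16$ chosen in [2], and two kinds of step:

- the *feasibility step*, with $t=\theta$ and $2H=V^{-3}-V$;
- the *centering step*, with $t=0$ and $2H=V^{-1}-V$.

**Algorithm 1** (Kheirfam [2]).

```
(X, y, S) := (ξI, 0, ξI);  ν := 1;  μ := ξ²
while max{X•S, ‖r_b‖, ‖R_c‖} ≥ ε do
    take a feasibility step (this multiplies ν and μ by 1 − θ)
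    while σ(V)²/2 ≥ τ do
        take a centering step
```

A pass through the outer loop is a *main iteration*. As in [2], the iteration bound counts steps of both kinds. The inner loop ends exactly when $\sigma(V)^2<1/8$.

## 3. Technical results

Fix any step (2.2) from a $\nu$-feasible triple, and put

$$W=V+H,\qquad Q=\tfrac12(D_X-D_S).$$

Then

$$X^+=\sqrt\mu\,D(W+Q)D,\qquad S^+=\sqrt\mu\,D^{-1}(W-Q)D^{-1}.\tag{3.1}$$

The first lemma describes the new triple in terms of $\|Q\|$, and the second bounds $\|Q\|$.

**LEMMA 3.1.** *If $\|Q\|<\lambda_{\min}(W)$, then $X^+,S^+\succ0$, and*

$$X^+\bullet S^+=\mu(\|W\|^2-\|Q\|^2),\qquad (1-t)\,\eta(V^+)\le\|W^2-I\|+\|Q\|^2+t\sqrt n.$$

**PROOF.** The hypothesis gives $W\pm Q\succ0$, so positivity and the formula for the gap follow from (3.1). Also by (3.1), the symmetric matrix $(1-t)((V^+)^2-I)$ is similar to

$$(W+Q)(W-Q)-(1-t)I=B+K,$$

where $B=W^2-I-Q^2+tI$ is symmetric and $K=QW-WQ$ is skew-symmetric. Taking traces of squares,

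$$(1-t)^2\eta(V^+)^2=\mathbf{Tr}\big((B+K)^2\big)=\|B\|^2-\|K\|^2\le\|B\|^2.$$

The triangle inequality and $\|Q^2\|\le\|Q\|^2$ finish the proof. □

**LEMMA 3.2.** *Under assumption* (2.1),

$$\|Q\|\le\|H\|+t\,\frac{n+\|V\|^2}{\lambda_{\min}(V)}.$$

**PROOF.** Let $\mathcal N=\{Z\in\mathbf S^n:A_i\bullet Z=0\text{ for all }i\}$, so that $\mathcal N^\perp$ is the span of the $A_i$. Put

$$\bar X=(1-\nu)X^*+\nu\xi I,\qquad \bar S=(1-\nu)S^*+\nu\xi I.$$

By (2.1), we have $\bar X\succeq X^*$, $\bar S\succeq S^*$ and

$$\bar X\bullet\bar S=\nu(1-\nu)\xi\,\mathbf{Tr}(X^*+S^*)+n\nu^2\xi^2\le n\mu.$$

The triple $(\bar X,(1-\nu)y^*,\bar S)$ has the same residuals $\nu r_b^0,\nu R_c^0$ as $(X,y,S)$. Hence $X-\bar X\in\mathcal N$ and $S-\bar S\in\mathcal N^\perp$. Their orthogonality gives

$$S\bullet\bar X+X\bullet\bar S=X\bullet S+\bar X\bullet\bar S\le\mu(\|V\|^2+n).\tag{3.2}$$

Since $(X^*,y^*,S^*)$ has zero residuals, (2.2) similarly gives $\Delta X+t(\bar X-X^*)\in\mathcal N$ and $\Delta S+t(\bar S-S^*)\in\mathcal N^\perp$. After scaling, $(D_X+E)\bullet(D_S+F)=0$, where

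$$E=\frac{t}{\sqrt\mu}D^{-1}(\bar X-X^*)D^{-1}\succeq0,\qquad F=\frac{t}{\sqrt\mu}D(\bar S-S^*)D\succeq0.$$

The sum and difference of two orthogonal matrices have equal norms. Thus $\|2Q+E-F\|=\|2H+E+F\|$, and

$$\|Q\|\le\|H\|+\|E\|+\|F\|\le\|H\|+\mathbf{Tr}(E+F).$$

Finally, $S\bullet X^*\ge0$, $X\bullet S^*\ge0$ and (3.2) yield

$$\lambda_{\min}(V)\,\mathbf{Tr}(E+F)\le V\bullet(E+F)=\frac t\mu\big(S\bullet(\bar X-X^*)+X\bullet(\bar S-S^*)\big)\le t(\|V\|^2+n).\qquad\square$$

## 4. Analysis of the algorithm

For both kinds of step, $H$ and $W$ are functions of $V$. Relations among these three matrices can therefore be checked on the eigenvalues of $V$.

### 4.1. Effect of the feasibility step

**LEMMA 4.1.** *A feasibility step from a $\nu$-feasible triple with $\sigma(V)^2<1/8$ gives $X^+,S^+\succ0$ and $\eta(V^+)<0.41$. Moreover,*

$$X^+\bullet S^+\le\mu\Big(\mathbf{Tr}(V^{-2})+\frac1{32}\Big),\qquad X\bullet S+X^+\bullet S^+\le\frac{2n\mu}{1-\theta}.\tag{4.1}$$

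**PROOF.** Here $\|H\|^2=\sigma(V)^2/4<1/32$, so $\|H\|<0.177$. The decreasing function $\lambda^{-3}-\lambda$ exceeds $0.47$ at $9/10$ and is below $-0.38$ at $10/9$. Since $\sigma(V)<0.36$, the eigenvalues of $V$ lie in $(9/10,10/9)$. Lemma 3.2 with $n\theta=1/16$ gives

$$\|Q\|\le0.177+\frac1{16}\cdot\frac{10}9\Big(1+\frac{100}{81}\Big)<\frac13.$$

Next,

$$W=\tfrac12(V+V^{-3})\succeq V^{-1}\succ\tfrac9{10}I,\qquad W^2=V^{-2}+H^2.$$

From $2H=(V+V^{-1})(V^{-2}-I)$ and $V+V^{-1}\succeq2I$ we get $\|V^{-2}-I\|\le\|H\|$. Hence $\|W^2-I\|\le\|H\|+\|H\|^2$. Lemma 3.1 now gives positivity and

$$\eta(V^+)\le\frac{16}{15}\Big(0.177+\frac1{32}+\frac19+\frac1{16}\Big)<0.41.$$

It also gives $X^+\bullet S^+\le\mu\,\mathbf{Tr}(W^2)$, which implies the first inequality in (4.1). For the second, note that

$$\mathbf{Tr}(V^2+V^{-2})-2n=\|V(I-V^{-2})\|^2\le\tfrac{100}{81}\|H\|^2<\tfrac1{16}.$$

The sum of the two gaps is therefore at most $\mu(2n+1/8)=2n\mu(1+\theta)\le2n\mu/(1-\theta)$. □

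### 4.2. Effect of a centering step

**LEMMA 4.2.** *A centering step from a $\nu$-feasible triple with $\eta(V)<0.41$ gives $X^+,S^+\succ0$, $X^+\bullet S^+=n\mu$ and $\sigma(V^+)^2<1/8$.*

**PROOF.** Since $t=0$, we have $D_X\bullet D_S=0$, that is, $\|Q\|=\|H\|$. From $2H=V^{-1}(I-V^2)$ and $V^2\succ0.59I$,

$$\|Q\|^2=\|H\|^2\le\frac{0.41^2}{4\cdot0.59}<\frac1{14}.$$

Also $W=\frac12(V+V^{-1})\succeq I$ and $W^2=I+H^2$. Lemma 3.1 gives positivity, $X^+\bullet S^+=n\mu$ and $\eta(V^+)\le2\|H\|^2<1/7$. Each eigenvalue $\lambda$ of $V^+$ thus has $\lambda^{-2}<7/6$. As $\lambda^{-3}-\lambda=\lambda^{-1}(1+\lambda^{-2})(1-\lambda^2)$,

$$\sigma(V^+)^2\le\frac76\Big(\frac{13}6\Big)^2\frac1{49}=\frac{169}{1512}<\frac18.\qquad\square$$

### 4.3. Complexity analysis

It remains to count the steps.

**THEOREM 4.3.** *Suppose that* (P) *and* (D) *have an optimal solution satisfying* (2.1). *Let $0<\epsilon\le M$ and*

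$$L=\log\frac{\max\{n\xi^2,\|r_b^0\|,\|R_c^0\|\}}{\epsilon}.$$

*Then Algorithm* 1, *with $\theta=1/(16n)$ and $\tau=1/16$, has the following properties.*

(i) *It is well defined, and each main iteration contains at most one centering step.*

(ii) *It finds an $\epsilon$-optimal solution within $32nL+3$ steps, and halts at one within $32nL+4$ steps.*

(iii) *It finds an $\epsilon$-optimal solution within $\max\{2,\,80nL\}$ steps.*

**PROOF.** (i) The starting point is 1-feasible and has $\sigma(V)=0$. Suppose that a main iteration starts at a $\nu$-feasible triple with $\sigma(V)^2<1/8$. By Lemmas 4.1 and 4.2, it ends after at most one centering step, at a $(1-\theta)\nu$-feasible triple with $\sigma(V)^2<1/8$. The claim follows by induction.

(ii) Put $\mu_j=(1-\theta)^j\xi^2$ and $k=\lfloor16nL\rfloor+1$. Then $(1-\theta)^kM\le e^{-k\theta}M<\epsilon$. Once the $k$th feasibility step has been taken, both residual norms and $n\mu$ are below $\epsilon$. By Lemma 4.2, any later centering step gives an $\epsilon$-optimal triple and ends the run.

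The first $k-1$ main iterations take at most $2k-2$ steps. Consider the next three steps; if the algorithm halts sooner, we are done. We are also done if one of them is a centering step. Otherwise they are the feasibility steps numbered $k$, $k+1$ and $k+2$. The last starts with $\mu=\mu_{k+1}$, so by (4.1) the gaps before and after it sum to at most $2n\mu_k<2\epsilon$. The gap before it is at least $\epsilon$, because the algorithm did not halt. Hence the gap after it is below $\epsilon$.

An $\epsilon$-optimal triple is thus reached within $2k+1\le32nL+3$ steps. At most one further centering step is taken before the run ends.

(iii) If $16nL\ge1$, then $32nL+3\le80nL$. Otherwise $k=1$, and we show that two steps suffice. The first step has $V=W=I$ and $H=0$, so $\|Q\|\le1/8$ by Lemma 3.2. By (3.1), $(V^+)^2$ is similar to $(I-Q^2)/(1-\theta)$, whence

$$\mathbf{Tr}\big((V^+)^{-2}\big)\le(1-\theta)\Big(n+\frac{\|Q\|^2}{1-\|Q\|^2}\Big)\le n-\frac1{16}+\frac1{63}<n-\frac1{32}.$$

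By (4.1) or Lemma 4.2, a second step of either kind gives a gap of at most $n\mu_1<\epsilon$. □

**REMARK 4.4.** Part (iii) is [2, Theorem 4.7], with the necessary allowance of two steps. Take $n=m=1$ and $A_1=b_1=C=\xi=1$, with $(X^*,y^*,S^*)=(1,1,0)$. The initial residuals vanish, $M=1$, and the first step leaves $(X,y,S)$ unchanged. So at least two steps are needed for every $\epsilon\le1$, however small $L$ is.

In this example no centering step follows the first step, and the second main iteration begins with $X\bullet S\ne n\mu$. The analysis in [2, Section 4] assumes equality at the start of every main iteration. The estimates (4.1) are what allow us to dispense with that assumption.

**REMARK 4.5.** The two lemmas of Section 3 also give a brief analysis of a method without centering steps, in the spirit of [9, 12]. Assume (2.1), and use $t=\theta$ and $2H=V^{-1}-V$ at every step. If $\eta(V)\le1/4$, then $\|H\|^2\le1/48$, and Lemma 3.2 gives

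$$\|Q\|\le\frac1{\sqrt{48}}+\frac1{16}\cdot\frac94\cdot\frac2{\sqrt3}<\frac13.$$

Since $W\succeq I$ and $W^2=I+H^2$, Lemma 3.1 gives positivity and $\eta(V^+)\le\frac{16}{15}\big(\frac1{48}+\frac19+\frac1{16}\big)<\frac14$. The gap therefore never exceeds $5n\mu/4$, and for $0<\epsilon\le M$ at most $16n\log\big(5M/(4\epsilon)\big)+1$ steps are needed.

## References

[1] Zs. Darvay, "New interior point algorithms in linear programming", *Adv. Model. Optim.* **5** (2003) 51–92.

[2] B. Kheirfam, "A full NT-step infeasible interior-point algorithm for semidefinite optimization based on a self-regular proximity", *ANZIAM J.* **53** (2011) 48–67; doi:10.1017/S144618111200003X.

[3] B. Kheirfam, "Simplified analysis of a full Nesterov–Todd step infeasible interior-point method for symmetric optimization", *Asian-Eur. J. Math.* **8** (2015) 1550071; doi:10.1142/S1793557115500710.

[4] Z. Y. Liu and Y. Chen, "A full-Newton step infeasible interior-point algorithm for linear programming based on a self-regular proximity", *J. Appl. Math. Informatics* **29** (2011) 119–133.

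[5] H. Mansouri and C. Roos, "A new full-Newton step $O(n)$ infeasible interior-point algorithm for semidefinite optimization", *Numer. Algorithms* **52** (2009) 225–255; doi:10.1007/s11075-009-9270-7.

[6] R. D. C. Monteiro, "Primal-dual path-following algorithms for semidefinite programming", *SIAM J. Optim.* **7** (1997) 663–678.

[7] Yu. E. Nesterov and M. J. Todd, "Primal-dual interior-point methods for self-scaled cones", *SIAM J. Optim.* **8** (1998) 324–364; doi:10.1137/S1052623495290209.

[8] J. Peng, C. Roos and T. Terlaky, "Self-regular functions and new search directions for linear and semidefinite optimization", *Math. Program.* **93** (2002) 129–171; doi:10.1007/s101070200296.

[9] M. Pirhaji, H. Mansouri and M. Zangiabadi, "A full NT-step infeasible interior-point algorithm for semidefinite optimization", *RAIRO Oper. Res.* **51** (2017) 533–545; doi:10.1051/ro/2016043.

[10] F. A. Potra and R. Sheng, "A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming", *SIAM J. Optim.* **8** (1998) 1007–1028; doi:10.1137/S1052623495294955.

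[11] C. Roos, "A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization", *SIAM J. Optim.* **16** (2006) 1110–1136.

[12] C. Roos, "An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization", *SIAM J. Optim.* **25** (2015) 102–114.

[13] G. Q. Wang, Y. Q. Bai, X. Y. Gao and D. Z. Wang, "Improved complexity analysis of full Nesterov–Todd step interior-point methods for semidefinite optimization", *J. Optim. Theory Appl.* **165** (2015) 242–262; doi:10.1007/s10957-014-0619-2.

[14] S. J. Wright, *Primal-dual interior-point methods* (SIAM, Philadelphia, PA, 1997).

[15] Y. Zhang, "On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming", *SIAM J. Optim.* **8** (1998) 365–386; doi:10.1137/S1052623495296115.

[16] "Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations", preprint, arXiv:2612.43763.
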